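\documentclass{article}
\usepackage{times,natbib,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\spn}{span}

\title{\bf\Large Learning Hidden Topic Markov Models from Short Documents\\ without Anchor Words or Scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
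\maketitle

\begin{abstract}
In a hidden topic Markov model, all documents share one topic matrix, but each document has its own transition matrix between topics. The known recovery guarantee requires the topic matrix to be sufficiently scattered. We show that word order makes this requirement unnecessary. Any linearly independent topics can be learned in polynomial time from the first fourteen words of polynomially many documents. The distribution of the transition matrices is unknown and need not belong to any parametric family. It is enough that an inverse polynomial fraction of them be well conditioned, with entries bounded away from zero; the rest are arbitrary. If the average transition statistics are also well conditioned, the number of documents is nearly linear in the vocabulary size. We further determine the exact document length needed for generic identifiability. It is five, for every number of topics greater than one. The triples that identify a single hidden Markov model never suffice when the distribution of the transition matrices has a density.
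\end{abstract}

\section{Introduction}

Topic models explain a corpus through a small number of distributions over words. The \emph{hidden topic Markov model} (HTMM), in the general form proposed by \citet{huang2018}, treats each document as a hidden Markov model (HMM) whose states are the topics. The emission probabilities are common to the corpus, and the transition probabilities belong to the document. The same structure describes any population of individuals who follow their own Markov dynamics and are measured by one noisy instrument.

Consider an HTMM with $K$ topics and $N$ words. The topic matrix $M=[m_1,\dots,m_K]\in\R^{N\times K}$ has probability vectors as columns. Documents are generated independently, as follows:
\begin{itemize}[noitemsep]
\item a matrix $\Theta$ is drawn from a \emph{prior} $\mu$ on $\cT=\{\Theta\in\R^{K\times K}:\Theta\ge0,\ \Theta\ones=\Theta^\top\ones,\ \ones^\top\Theta\ones=1\}$;
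\item the topics $X_1,X_2,\dots$ form the stationary Markov chain with $\Pr[X_t=i,X_{t+1}=j\mid\Theta]=\Theta_{ij}$;
\item given the topics, the words $Y_t$ are drawn independently from $m_{X_t}$.
\end{itemize}
Only the words are observed, and the goal is to recover $M$ without knowing $\mu$. Two special cases are familiar:
\begin{itemize}[noitemsep]
\item If every document has the same nonsingular $\Theta$, three consecutive words determine any $M$ of rank $K$.
\item If every $\Theta$ has rank one, we get the bag-of-words model. In general it does not determine $M$, however long the documents are.
\end{itemize}
The general model has about $K^2$ nuisance parameters per document, and a short document cannot be used to estimate them. We ask whether word order still determines the topics, and how many words it takes.

\subsection{Related work}

For a single HMM, $Y_{t-1},Y_t,Y_{t+1}$ are independent given $X_t$. This gives identifiability \citep{allman2009,gassiat2013} and efficient algorithms \citep{anandkumar2012hmm} through tensor decomposition. In an HTMM the independence fails, because both neighbors carry information about $\Theta$. Finite mixtures of Markov chains or HMMs can be treated by making the mixture label a latent state \citep{kasahara2009,subakan2014,higgins2023}. The resulting rank conditions bound the number of components in terms of the alphabet and the window length, so they do not cover a general prior. HMMs with parametric random effects are fitted by likelihood methods \citep{altman2007}.

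\citet{huang2018} avoid the difficulty by using only pairs. The co-occurrence matrix $M(\E\Theta)M^\top$ keeps its form under averaging. When $\E\Theta$ is nonsingular and $M$ is \emph{sufficiently scattered}, they recover $M$ as the global optimum of a determinant criterion; their algorithm is guaranteed to reach a stationary point. Scattering forces at least $K-1$ zeros in every topic. Later work gives finite-sample and noise guarantees for volume-based identification, again under scattering conditions on one factor \citep{chen2021,barbarino2025}. Other guarantees for topic models rest on anchor words \citep{arora2012}, a Dirichlet prior \citep{anandkumar2012lda}, or dominant topics and catchwords \citep{bansal2014}. \citet{anandkumar2013} use word order to identify even overcomplete topics, in a model where the topic is constant on known blocks of words and $M$ has structured sparsity.

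Several of our tools have precedents. The symmetry we use is the Markov exchangeability of \citet{diaconis1980}. \citet{chamberlain1985} used it to eliminate individual effects from observed chains, and \citet{bonhomme2012} studies moment restrictions free of such effects in general. We linearize polynomial equations as in \citet{delathauwer2006}. We then recover a basis from an algebra of operators preserving given subspaces, an idea used for vector space decomposition by \citet{garg2020}.

\subsection{This paper}

Our main result is that \emph{fourteen words per document suffice to learn any linearly independent topics in polynomial time} (Theorems~\ref{thm:id} and~\ref{thm:alg}). The length does not depend on $K$, $N$, the prior or the target accuracy. Every word may have positive probability in every topic. The prior only has to satisfy a nondegeneracy condition, which holds for all priors with a density and also allows documents that use few topics.

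The proof starts from a linear identity that every Markov chain satisfies. Being linear, it survives averaging over documents. The difficulty is that a wrong topic matrix might also satisfy the averaged identity, through cancellation between documents. We rule this out by reading a seven-word pattern twice in a row. The Markov property turns the repetition into a square, so the contributions of different documents have the same sign.

Three further results describe the data requirements. The exact length for generic identifiability is five (Theorem~\ref{thm:five}). Under the rank assumption on $\E\Theta$ already made by \citet{huang2018}, the number of documents is nearly linear in $N$ (Theorem~\ref{thm:vocab}). If transitions are sparse and it takes $D$ steps to get from one topic to another, the worst-case length is of order $D$ (Theorem~\ref{thm:sparse}).

\section{Fourth-order vs.\ Fifth-order Learning}

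For $\Theta\in\cT$, let $\pi=\Theta\ones$, and let $S=\{i:\pi_i>0\}$ be the set of topics of the document. Put $P_{ij}=\Theta_{ij}/\pi_i$ for $i,j\in S$, and $P_{ij}=0$ otherwise. The laws of the first $L$ topics and the first $L$ words are the tensors
\[
H_L=\E h_\Theta,\qquad \Omega_L=M^{\otimes L}H_L,\qquad\text{where}\quad
h_\Theta(x_1,\dots,x_L)=\pi_{x_1}P_{x_1x_2}\cdots P_{x_{L-1}x_L}.
\]
We also regard a tensor as a multilinear form, with an index $a$ standing for the coordinate vector $e_a$. Unmarked norms are Euclidean for vectors and tensors, and spectral for matrices.

\begin{definition}
Under the prior $\mu$, the matrix $M$ is \textbf{identifiable from $L$ words} if every HTMM with at most $K$ topics and the same $\Omega_L$, whatever its prior, has topic matrix $M$ up to the order of the columns.
\end{definition}

Suppose that $M$ and some one-mode unfolding of $H_L$ have rank $K$. Then $\Omega_L$ determines the column space of $M$. Hence any competing model $(M',\mu')$ with at most $K$ topics satisfies
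\begin{equation}\label{eq:Q}
M=M'Q,\qquad H_L'=Q^{\otimes L}H_L,\qquad \ones^\top Q=\ones^\top
\end{equation}
for a nonsingular $K\times K$ matrix $Q$. If every row of $Q$ is a multiple of a coordinate vector, then $Q$ is a permutation matrix.

To constrain $Q$, note that two paths with the same starting point and the same transition counts have the same probability under every prior. For example, $H_5(a,a,b,a,c)=H_5(a,b,a,a,c)$. Applying this to $H_5'$ shows that each row $w$ of $Q$ solves the cubic equations
\begin{equation}\label{eq:cubic}
g_{bc}(w):=H_5(w,w,b,w,c)-H_5(w,b,w,w,c)=0\qquad\text{for all }b,c.
\end{equation}
For a bag-of-words prior these equations are vacuous. For most priors they determine $Q$.

We say that a property holds for \emph{generic} priors if it holds whenever $p(H_L)\ne0$, where $p$ is a polynomial that is nonzero for at least one prior. Such priors form an open dense set in total variation. Indeed, mixing any prior with one of them gives $p\neq0$ for all but finitely many mixing weights. Densities below are with respect to Lebesgue measure on the polytope $\cT$.

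\begin{theorem}\label{thm:five}
Let $K\ge2$, and consider topic matrices of rank $K$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Under a generic prior, every $M$ is identifiable from five words.
\item Under a generic prior, every $M$ can be computed from $\Omega_6$ in polynomial time.
\item Under a prior with a density, no $M$ is identifiable from three words.
\item There is a nonempty open set of priors under which no $M$ is identifiable from four words.
\end{enumerate}
In (c) and (d), the competing model can be chosen with a topic matrix of rank $K$ and a prior with a density.
\end{theorem}

The proof is in Appendix~\ref{app:five}. Throughout, running times count arithmetic operations, and singular value and eigenvalue decompositions are treated as polynomial-time steps. Part (c) shows that no method based on triples can treat the HTMM without an additional assumption, such as scattering.

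\section{Identifiability of HTMMs from Fourteen Words}

A generic statement says nothing about a particular prior, and gives no bound on the number of documents. We now replace it with an explicit condition.

\begin{definition}[regular]\label{def:reg}
A matrix $\Theta\in\cT$ is \textbf{$\gamma$-regular} if all entries and all singular values of its $S\times S$ submatrix are at least $\gamma$. Let $\cE$ be the set of triples $(i,j,k)$, with repetitions allowed, such that $\mu[\,i,j,k\in S\,]>0$. The prior is \textbf{$(\gamma,\rho)$-regular} if $(k,k,k)\in\cE$ for every $k$ and
\[
\mu[\,\Theta\text{ is $\gamma$-regular and }i,j,k\in S\,]\ge\rho\qquad\text{for all }(i,j,k)\in\cE.
\]
It is \textbf{regular} if this holds for some $\gamma,\rho>0$.
\end{definition}

The definition covers two different situations.
\begin{itemize}[noitemsep]
\item With positive probability, $\Theta$ is nonsingular and entrywise positive. The other documents are unrestricted, and may be bags of words. All priors with a density are of this kind.
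\item Every topic occurs, and almost every $\Theta$ is nonsingular and positive on its own set of topics. Any pattern of co-occurrence between topics is allowed. This includes the sticky chains $P=(1-\epsilon)I+\epsilon\ones\pi^\top$ of \citet{gruber2007}, with any joint law of $\pi$ and $\epsilon\in(0,1)$.
\end{itemize}
No condition is placed on $\E\Theta$, which may even have rank one.

\begin{theorem}\label{thm:id}
Let $M$ have rank $K$ and let $\mu$ be regular.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Among all HTMMs with linearly independent topics and a regular prior, $\Omega_{14}$ determines $K$ and determines $M$ up to the order of its columns.
\item If every two topics occur together with positive probability, then $M$ is identifiable from fourteen words, with no restriction on the competing prior.
\end{enumerate}
\end{theorem}

Some extra hypothesis is needed in (b). If $M>0$ and every document has a single topic, the same corpus arises from bags of words over other topics.

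The proof uses two rearrangements of $H_{14}$ into $K^3\times K^{11}$ matrices. For a string $z\in[K]^7$, define
\begin{equation}\label{eq:GB}
\begin{aligned}
G_{(i,j,k),(a,b,c,d,z)}&=H_{14}(a,i,j,b,c,k,d,z),\\
B_{(i,j,k),(a,b,c,d,z)}&=H_{14}(a,i,j,b,c,k,d,z)-H_{14}(a,i,b,c,j,k,d,z).
\end{aligned}
\end{equation}
Rows outside $\cE$ vanish in both matrices. When $i=j=k$, the two paths in $B$ differ only in the order of two loops at $i$, so these rows of $B$ vanish too. The columns of $G$ and $B$ therefore lie, respectively, in
\begin{align*}
V&=\spn\{e_i\otimes e_j\otimes e_k:(i,j,k)\in\cE\},\\
U&=\spn\{e_i\otimes e_j\otimes e_k:(i,j,k)\in\cE,\ i,j,k\text{ not all equal}\}.
\end{align*}
The central fact is that the rows satisfy no other linear relations.

\begin{proposition}\label{prop:rank}
Let $\mu$ be $(\gamma,\rho)$-regular and put $\tau=\rho\gamma^{14}/(2K^2)$. The column spaces of $G$ and $B$ are exactly $V$ and $U$, and their nonzero singular values are at least $\tau$. The mode-2 unfolding of $H_{14}$ has $K$ singular values, all at least $\tau/\sqrt K$.
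\end{proposition}

Here is the reason for the length fourteen. For a tensor $t$ on $[K]^7$, write $t[P]=\sum_z t(z)P_{z_1z_2}\cdots P_{z_6z_7}$. If $t$ is supported on strings that begin with $a$ and end with $d$, then
\begin{equation}\label{eq:square}
\langle H_{14},t\otimes t\rangle=\E\big[\pi_aP_{da}\,t[P]^2\big].
\end{equation}
The integrand is nonnegative, even though $t$ has entries of both signs. To bound the left side from below, we may thus discard the irregular documents and treat the regular ones separately. The tensor $t$ is written in the unknown topic coordinates, but it is needed only in the analysis.

It remains to recover the topics from the images of $U$ and $V$. Let $F\in\R^{K\times K}$ be nonsingular; it will be the topic matrix after dimension reduction. Let $\Pi_V$ and $\Pi_U$ be the orthogonal projectors onto $F^{\otimes3}V$ and $F^{\otimes3}U$. Define a linear map on $K\times K$ matrices by
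\begin{equation}\label{eq:L}
\cL(A)=\Big((I-\Pi_V)(A\otimes I\otimes I)\Pi_V,\ \ (I-\Pi_U)(A\otimes I\otimes I)\Pi_U\Big).
\end{equation}

\begin{proposition}\label{prop:algebra}
Let $\mu$ be regular. The kernel of $\cL$ is $\cA=\{F\Lambda F^{-1}:\Lambda\text{ diagonal}\}$. If the columns of $F$ have norm at most one and $\sigma_K(F)\ge\sigma$, then the nonzero singular values of $\cL$, for the Frobenius norms, are at least $\sigma^4K^{-3/2}$.
\end{proposition}

So the topics are the eigenvectors of a random solution of a linear system. The two propositions and Theorem~\ref{thm:id} are proved in Appendices~\ref{app:rank} and~\ref{app:id}.

\section{Algorithm}

Algorithm~\ref{alg:main} carries out these steps on an estimated tensor. It takes $K$ and the lower bounds $\sigma,\gamma,\rho$ as input, and does not need to know $\cE$.

\begin{algorithm}[h]
\caption{Topic directions from fourteen-word statistics}\label{alg:main}
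\begin{algorithmic}[1]
\REQUIRE a tensor $\widehat T$ of order 14, and $K,\sigma,\gamma,\rho$
\STATE $Z\leftarrow$ the $K$ leading left singular vectors of the mode-2 unfolding of $\widehat T$
\STATE form $\widehat G$ and $\widehat B$ by \eqref{eq:GB}, with $(Z^\top)^{\otimes14}\widehat T$ in place of $H_{14}$
\STATE $\widehat\Pi_V,\widehat\Pi_U\leftarrow$ projectors onto the left singular vectors of $\widehat G,\widehat B$ with singular values above $(\sigma/2)^{14}\tau/2$
\STATE form $\widehat\cL$ by \eqref{eq:L}, and let $\widehat\cA$ be the span of its $K$ least right singular vectors
\STATE $\widehat A\leftarrow$ the orthogonal projection onto $\widehat\cA$ of a standard Gaussian $K\times K$ matrix
\RETURN $Zv_1,\dots,Zv_K$, where $v_1,\dots,v_K$ are unit eigenvectors of $\widehat A$
\end{algorithmic}
\end{algorithm}

To estimate $M$, take $\widehat T$ to be the empirical law of the first fourteen words, and rescale each output so that its entries sum to one. From now on, all accuracy and conditioning parameters lie in $(0,1]$, and $C$ is an absolute constant that may change between occurrences.

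\begin{theorem}\label{thm:alg}
Suppose that $\sigma_K(M)\ge\sigma$ and that $\mu$ is $(\gamma,\rho)$-regular. Given the first fourteen words of
\[
n\ge\Big(\frac{2K}{\sigma\gamma\rho\delta}\Big)^{C}\frac{N}{\varepsilon^2}
\]
documents, this estimator runs in time polynomial in $N$ and $n$. With probability at least $1-\delta$, its output satisfies $\max_k\|\widehat m_k-m_k\|_1\le\varepsilon$ after reordering.
\end{theorem}

The proof is in Appendix~\ref{app:alg}. Once $M$ is known, the topic dynamics of the corpus follow from $H_L=(M^\dagger)^{\otimes L}\Omega_L$.

\section{Application: Large Vocabularies and Sparse Transitions}

A common objection to higher-order statistics is that they are too large to estimate for a realistic vocabulary. Theorem~\ref{thm:alg} does not fully answer it, since $\sigma_K(M)$ is at most of order $N^{-1/2}$ when topics are spread over many words. The remedy is to use pairs to find the $K$-dimensional topic subspace, and to form the longer statistics only inside that subspace. The resulting bound involves the $\ell_1$ conditioning of $M$, which need not deteriorate with $N$. The first stage is a simple form of low-rank probability matrix estimation, studied more closely by \citet{huang2018matrices}.

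\begin{theorem}\label{thm:vocab}
Suppose that $\mu$ is $(\gamma,\rho)$-regular, $\sigma_K(\E\Theta)\ge\beta$, and $\|Mx\|_1\ge\alpha\|x\|_1$ for all $x$. Given these parameters, a polynomial-time algorithm attains the guarantee of Theorem~\ref{thm:alg} from the first fourteen words of
\[
\Big(\frac{2K}{\alpha\beta\gamma\rho\delta}\Big)^{C}\frac{N\log(2N)}{\varepsilon^2}
\]
documents.
\end{theorem}

The dependence on $N$ and $\varepsilon$ is optimal up to the logarithm, since estimating even one distribution on $N$ words takes order $N/\varepsilon^2$ samples.

In other applications many transitions are impossible. Put $R=\frac1D\sum_{r=1}^DP^r$. Call a prior \emph{$(\gamma,\rho)$-regular at range $D$} if Definition~\ref{def:reg} holds with $\gamma$-regularity replaced by
\[
\sigma_{\min}(P_{S\times S})\ge\gamma,\qquad \pi_i\ge\gamma,\qquad R_{ij}\ge\gamma\qquad(i,j\in S).
\]

\begin{theorem}\label{thm:sparse}
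For priors that are regular at range $D$, Theorems~\ref{thm:id}, \ref{thm:alg} and~\ref{thm:vocab} hold with $5D+13$ words in place of fourteen, using a tensor of order 18. Conversely, for every $D$ there is a prior on $K=2D$ topics, $(\frac1{4D},1)$-regular at range $D$, under which no $M$ of rank $K$ is identifiable from $D+1$ words, even if the prior is known.
\end{theorem}

A stationary chain is a mixture of irreducible chains on its closed classes, and an irreducible chain has $R>0$ on its support when $D=K$. Consequently, $5K+13$ words determine linearly independent topics within the class of \emph{all} priors for which every topic occurs and $\Theta_{S\times S}$ is almost surely nonsingular. Theorems~\ref{thm:vocab} and~\ref{thm:sparse} are proved in Appendices~\ref{app:vocab} and~\ref{app:sparse}.

\section{Conclusion}

We showed that the Markov structure of an HTMM determines its topics, even though every document has its own dynamics and contributes only a constant number of words. Linear independence is the only condition on the topics, and recovery takes polynomial time. Five words is the exact generic threshold. For all regular priors the threshold lies between five and fourteen, and we have not determined it. The polynomials in our bounds have high degree, and we make no claim about practical performance.

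\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{thm:five}}\label{app:five}

\subsection{Five and six words}

Let $\cJ_r$ be the span of the monomials of degree $r$ in $w$ that are not pure powers. Equivalently, it is the space of forms of degree $r$ that vanish at all coordinate vectors. Each $g_{bc}$ in \eqref{eq:cubic} belongs to $\cJ_3$.

\paragraph{Part (a).}
Let $\mu_2$ choose two distinct topics uniformly and alternate between them. Under this prior, $H_2=(\ones\ones^\top-I)/(K(K-1))$ is nonsingular, and
\[
g_{bc}(w)=-\frac{w_bw_c^2}{K(K-1)}\qquad(b\ne c).
\]
Every monomial of degree $K+1$ has a repeated variable. If it is not a pure power, it is therefore divisible by some $w_bw_c^2$ with $b\neq c$. So the linear map $(q_{bc})\mapsto\sum q_{bc}g_{bc}$, from tuples of forms of degree $K-2$ to $\cJ_{K+1}$, is onto under $\mu_2$. Its matrix is linear in $H_5$. Let $p$ be the product of $\det H_2$ and a maximal minor that is nonzero under $\mu_2$.

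Suppose $p(H_5)\ne0$. The mode-1 unfolding of $H_5$ has rank $K$, because its marginal $H_2$ does, so \eqref{eq:Q} applies. Each row $w$ of $Q$ solves \eqref{eq:cubic}, and is thus a zero of all of $\cJ_{K+1}$. In particular $w_bw_c^K=0$ for $b\ne c$. Hence $Q$ is a permutation matrix.

\paragraph{Part (b).}
The cubics
\[
g_{bcd}(w)=H_6(w,b,w,c,w,d)-H_6(w,c,w,b,w,d)
\]
also lie in $\cJ_3$. We claim that, generically, they and the $g_{bc}$ span $\cJ_3$ and $H_2$ is nonsingular. These are maximal rank conditions, so one example suffices. For $K=2$ take $\mu_2$. For $K\ge3$, let $\mu_3$ be uniform on the deterministic cycles $b\to c\to d\to b$ with $b<c<d$, and take $(1-t)\mu_2+t\mu_3$. For $b<c<d$, the only path contributing to $g_{bcd}$ is $(b,c,d,b,c,d)$, in the second term. Thus $g_{bcd}$ is a nonzero multiple of $w_bw_cw_d$ for $t>0$. As $t\to0$, the $g_{bc}$ with $b\neq c$ tend to nonzero multiples of $w_bw_c^2$. The claim follows for small $t>0$.

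Now let $Z$ be an orthonormal basis of the column space of $\Omega_2$, and put $F=Z^\top M$. Form the same cubics, for all indices, from $(Z^\top)^{\otimes6}\Omega_6=F^{\otimes6}H_6$ and $(Z^\top)^{\otimes5}\Omega_5$. By multilinearity they span the cubics that vanish at the rows $w_1,\dots,w_K$ of $F^{-1}$. Their orthogonal complement among symmetric tensors is $\spn\{w_a^{\otimes3}\}$. A Gaussian element of this space is $\sum_a\lambda_aw_a^{\otimes3}$ with all $\lambda_a\ne0$. The $w_a$ are linearly independent, so simultaneous diagonalization recovers them up to order and scale \citep{leurgans1993}. This gives $M=ZF$ up to column scalings, which the column sums fix.

\subsection{Three and four words}

Let $\cW_L$ be the linear span of the order-$L$ tensors $h_\Theta$, $\Theta\in\cT$. The \emph{mass} of a tensor is the sum of its entries.

\begin{lemma}\label{lem:interior}
If $\mu$ has a density, then every tensor of mass one in $\cW_L$ sufficiently close to $H_L$ is the topic law of a prior with a density.
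\end{lemma}

\begin{proof}
The map $\Theta\mapsto h_\Theta$ is rational on the relative interior of $\cT$. It is continuous on $\cT$, since $h_\Theta(x)\le\min_t\pi_{x_t}$. A linear functional that annihilates $h_\Theta$ for $\mu$-almost every $\Theta$ therefore annihilates $\cW_L$. Hence $u\mapsto\int u(\Theta)h_\Theta\,d\mu$ maps $L^\infty(\mu)$ onto $\cW_L$. Fix a linear right inverse. A small perturbation of mass zero has a preimage with $\|u\|_\infty<1$ and $\int u\,d\mu=0$. The prior $(1+u)\mu$ realizes the perturbed tensor.
\end{proof}

Let $\cS_L$ be the space of tensors for which summing out the first index and summing out the last index give the same result. Stationarity gives $\cW_L\subseteq\cS_L$. The space $\cS_L$ and the mass are preserved by $Q^{\otimes L}$ whenever $\ones^\top Q=\ones^\top$. For a tensor $H$ of order four, define $g_H(w)\in\R^K$ by
\[
g_H(w)_r=H(w,w,r,w)-H(w,r,w,w).
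\]

\begin{lemma}\label{lem:span}
We have $\cW_3=\cS_3$. For $K=2$, the space $\cW_4$ consists of the tensors in $\cS_4$ that are invariant under time reversal. For $K\ge3$,
\[
\cW_4=\{H\in\cS_4:g_H(e_a)=0\text{ for all }a\}.
\]
\end{lemma}

\begin{proof}
Let $\cS_L^0\subseteq\cS_L$ consist of the tensors for which both sums vanish. Marginalization maps $\cS_L$ into $\cS_{L-1}$ with kernel $\cS_L^0$, and maps $\cW_L$ onto $\cW_{L-1}$. Therefore
\begin{equation}\label{eq:codim}
\dim(\cS_L/\cW_L)\le\dim(\cS_{L-1}/\cW_{L-1})+\dim\big(\cS_L^0/(\cW_L\cap\cS_L^0)\big).
\end{equation}
Clearly $\cW_2=\cS_2$. Take $\Theta=\pi\pi^\top+t\Delta$, where $\pi>0$, the rows and columns of $\Delta$ sum to zero, and $t$ is small. Then $h_\Theta$ is a polynomial in $t$, and its coefficient of $t^{L-1}$ lies in $\cW_L\cap\cS_L^0$. For $L=3$ and $L=4$ this coefficient has entries
\[
\frac{\Delta_{pb}\Delta_{bq}}{\pi_b}\quad\text{at }(p,b,q),\qquad
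\frac{\Delta_{pb}\Delta_{bc}\Delta_{cq}}{\pi_b\pi_c}\quad\text{at }(p,b,c,q).
\]
We count the functionals on $\cS_L^0$ that annihilate all these tensors. The functions $1/\pi_b$ are linearly independent, as are the functions $1/(\pi_b\pi_c)$ for $b\le c$. So the count splits into blocks indexed by the set of interior letters.

In a given block, choose an index $r$ that is not an interior letter. The entries with $p,q\ne r$ are coordinates on that block of $\cS_L^0$. The entries of $\Delta$ outside row and column $r$ are independent variables. The annihilating functionals are therefore spanned by differences of walks that have the same monomial.

The walks $(p,b,q)$ have distinct monomials, as do the walks $(p,b,c,q)$ for each fixed ordered pair $(b,c)$. Suppose that $b\ne c$ and that $(p,b,c,q)$ and $(p',c,b,q')$ have the same monomial. Both must use the edges $bc$ and $cb$. In the first walk the third edge leaves $c$ or enters $b$. In the second it leaves $b$ or enters $c$. So it is $bb$ or $cc$, and the only coincidences are
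\[
(b,b,c,b)\sim(b,c,b,b),\qquad (c,b,c,c)\sim(c,c,b,c).
\]
By \eqref{eq:codim}, $\cW_3=\cS_3$, and for $K\ge3$ the codimension of $\cW_4$ in $\cS_4$ is at most $K(K-1)$. The coincidences give exactly the $K(K-1)$ functionals $g_H(e_b)_c$ with $b\ne c$. They are independent on $\cS_4^0$ and vanish on $\cW_4$, which proves the formula.

For $K=2$, an index $r$ is unavailable only in the block $\{1,2\}$ with $L=4$. That block has dimension two, and the displayed tensor is nonzero on it. So $\cW_4$ has codimension at most one. Stationary two-state chains are reversible, while $v\otimes e_1\otimes e_2\otimes v\in\cS_4$, with $v=e_1-e_2$, is not invariant under reversal. The claim follows.
\end{proof}

\paragraph{Part (c), and part (d) for $K=2$.}
Let $\mu$ have a density, and put $Q^{-1}=(1-t)I+t\ones\ones^\top/K$ with $t>0$ small. Then $M'=MQ^{-1}$ is a topic matrix of rank $K$ and is not a reordering of $M$. By Lemma~\ref{lem:span}, $Q^{\otimes3}H_3\in\cW_3$. By Lemma~\ref{lem:interior}, it is the topic law of a prior with a density. Together with $M'$, this prior gives the same $\Omega_3$.

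For $K=2$ the space $\cW_4$ is also preserved by $Q^{\otimes4}$. The same argument applies to every prior whose $H_4$ lies in a relatively open neighborhood given by Lemma~\ref{lem:interior}.

\paragraph{Part (d) for $K\ge3$.}
Let $H^0$ be the four-topic law of the uniform prior on $\cT$. This prior is invariant under transposition, so $H^0$ is invariant under reversal and $g_{H^0}\equiv0$. Let $\cN$ be a relatively open neighborhood of $H^0$ given by Lemma~\ref{lem:interior}.

For $w=(1,w_2,\dots,w_K)$, let $Q_w$ have first row $w^\top$ and $r$th row $(1-w_r)e_r^\top$ for $r\ge2$. Its columns sum to one. Since $g_{Q^{\otimes4}H}(e_a)=Q\,g_H(Q^\top e_a)$, Lemma~\ref{lem:span} gives
\begin{equation}\label{eq:transfer}
H\in\cW_4,\quad g_H(w)=0\quad\Longrightarrow\quad Q_w^{\otimes4}H\in\cW_4.
\end{equation}
Fix $t<0$ so close to zero that $w^*=(1,t,\dots,t)$ satisfies $Q_{w^*}^{\otimes4}H^0\in\cN$. Writing $e_{ijkl}=e_i\otimes e_j\otimes e_k\otimes e_l$, set
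\begin{align*}
\Xi={}&(1-t)(e_{1231}+e_{2312}+e_{3123})-(e_1-e_2)\otimes e_2\otimes e_3\otimes(e_1-e_3)\\
&+\sum_{r\ge4}(e_1-e_2)\otimes e_1\otimes e_r\otimes(e_r-e_2).
\end{align*}
The first term is a multiple of the law of a deterministic cycle. Every other term has the form $\pm u\otimes e_i\otimes e_j\otimes v\in\cS_4^0$ and contributes $\pm(u^\top w)(v^\top w)(w_ie_j-w_je_i)$ to $g_\Xi(w)$. Each of these contributions vanishes at all coordinate vectors, so $\Xi\in\cW_4$. When $w_1=1$, direct expansion gives
\[
g_\Xi(w)_2=w_3(1-w_3)(t-w_2),\qquad g_\Xi(w)_3=w_2(1-w_2)(w_3-t),
\]
and $g_\Xi(w)_r=(1-w_2)(w_r-w_2)$ for $r\ge4$. These $K-1$ functions vanish at $w^*$. Their Jacobian in $(w_2,\dots,w_K)$ at that point is triangular with nonzero diagonal.

Let $H^1$ be $H^0+\epsilon\Xi$ rescaled to mass one. For small $\epsilon>0$, both $H^1$ and $Q_{w^*}^{\otimes4}H^1$ lie in $\cN$, and $g_{H^1}$ is a nonzero multiple of $g_\Xi$. By the implicit function theorem, every $H\in\cW_4$ of mass one near $H^1$ has a point $w$ near $w^*$ with $w_1=1$ and $g_H(w)_r=0$ for $r\ge2$. The identity $w^\top g_H(w)=0$ gives $g_H(w)_1=0$ as well. By \eqref{eq:transfer} and continuity, $Q_w^{\otimes4}H\in\cN$.

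The matrix $M'=MQ_w^{-1}$ has columns $m_1$ and $(m_r-w_rm_1)/(1-w_r)$ for $r\geq2$. Since $w_r<0$, the latter are proper convex combinations of topics. Thus $M'$ is a different topic matrix, and with the topic law $Q_w^{\otimes4}H$ it produces $M^{\otimes4}H$. The priors whose $H_4$ is near $H^1$ form the required open set. \hfill\textbf{Q.E.D.}

\section{Proof of Proposition~\ref{prop:rank}}\label{app:rank}

The columns of $B$ lie in $U$, so it suffices to show that $\|B^\top s\|\ge\tau\|s\|$ for every $s\in U$. Write $e_z$ for the coordinate tensor of a string $z$, and put
\[
t_{abcd}=\sum_{i,j,k}s_{ijk}\big(e_{(a,i,j,b,c,k,d)}-e_{(a,i,b,c,j,k,d)}\big).
\]
Then $\|t_{abcd}\|\le2\|s\|$. By \eqref{eq:square}, \eqref{eq:GB} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:upper}
\E\sum_{a,b,c,d}\pi_aP_{da}\,t_{abcd}[P]^2
=\sum_{a,b,c,d,z}(B^\top s)_{(a,b,c,d,z)}\,t_{abcd}(z)
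\le2K^2\|s\|\,\|B^\top s\|.
\end{equation}

Fix a $\gamma$-regular $\Theta$ and restrict all indices to $S$. Since $\pi_i\le1$, the entries and singular values of $P$ are at least $\gamma$. Also $\pi_a\geq\Theta_{aa}\ge\gamma$. Expanding the two path weights gives
\[
t_{abcd}[P]=P_{bc}\sum_{i,k,p,q}P_{ai}P_{kd}P_{pb}P_{cq}\,r_{ikpq},\qquad
r_{ikpq}=s_{ipk}P_{ip}\,1_{\{q=k\}}-s_{iqk}P_{qk}\,1_{\{p=i\}}.
\]
The sum applies to $r$ a Kronecker product of four matrices, each equal to $P$ or $P^\top$. Hence
\[
\sum_{a,b,c,d\in S}\pi_aP_{da}\,t_{abcd}[P]^2\ge\gamma^2\cdot\gamma^2\cdot\gamma^8\,\|r\|^2.
\]
Let $(i,j,k)\in S^3$ be a triple whose indices are not all equal. If $j\ne i$, then $r_{ikjk}=s_{ijk}P_{ij}$. If $j=i\ne k$, then $r_{ikij}=-s_{ijk}P_{jk}$. Different triples use different entries of $r$, and $s_{iii}=0$. It follows that $\|r\|^2\ge\gamma^2\sum_{i,j,k\in S}s_{ijk}^2$.

All other documents contribute nonnegative terms to \eqref{eq:upper}. Since $s$ is supported on $\cE$, regularity of the prior bounds the left side of \eqref{eq:upper} from below by $\rho\gamma^{14}\|s\|^2$. This proves the claim for $B$.

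For $G$, take $s\in V$ and omit the second term in both $t_{abcd}$ and $r$. Now $r_{ikjk}=s_{ijk}P_{ij}$ for every triple, and the same bounds hold.

Finally, let $x\in\R^K$ be a unit vector, and choose $k$ with $|x_k|\ge K^{-1/2}$. The projection of $s=x\otimes e_k\otimes e_k$ onto $V$ has norm at least $|x_k|$, so $\|G^\top s\|\ge\tau/\sqrt K$. The entries of $G^\top s$ are among those of the contraction of $H_{14}$ with $x$ in its second mode. This proves the last claim. \hfill\textbf{Q.E.D.}

\section{Proofs of Proposition~\ref{prop:algebra} and Theorem~\ref{thm:id}}\label{app:id}

\paragraph{Proposition~\ref{prop:algebra}.}
The spaces $U$ and $V$ are spanned by coordinate tensors, so $\cA\subseteq\ker\cL$. Let $f_a$ be the columns of $F$ and $w_a^\top$ the rows of $F^{-1}$. Rescaling $F$ changes neither $\cL$ nor $\cA$, so we may assume $\|f_a\|\le1$ and $\|w_a\|\le1/\sigma$. Fix $a\ne b$ and choose tensors $x,y$ as follows.
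\begin{itemize}[noitemsep]
\item If $(b,a,a)\notin\cE$, take $x=f_a\otimes f_a\otimes f_a$ and $y=w_b\otimes w_a\otimes w_a$. Then $x\in F^{\otimes3}V$ and $y\perp F^{\otimes3}V$.
\item Otherwise $(a,b,b)\in\cE$. Take $x=f_a\otimes f_b\otimes f_b$ and $y=w_b\otimes w_b\otimes w_b$. Then $x\in F^{\otimes3}U$ and $y\perp F^{\otimes3}U$.
\end{itemize}
In both cases,
\[
|(F^{-1}AF)_{ba}|=|y^\top(A\otimes I\otimes I)x|\le\sigma^{-3}\|\cL(A)\|_F.
\]
Removing the off-diagonal entries of $F^{-1}AF$ shows that the Frobenius distance from $A$ to $\cA$ is at most
\[
\|F\|\,\|F^{-1}\|\,K\sigma^{-3}\|\cL(A)\|_F\le K^{3/2}\sigma^{-4}\|\cL(A)\|_F.
\]
Both claims follow.

\paragraph{Theorem~\ref{thm:id}.}
By Proposition~\ref{prop:rank}, the mode-2 unfolding of $\Omega_{14}$ has the same column space as $M$. This determines $K$. Let $Z$ be an orthonormal basis of that space, and put $F=Z^\top M$. The matrices \eqref{eq:GB} formed from $(Z^\top)^{\otimes14}\Omega_{14}$ are
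\begin{equation}\label{eq:observed}
F^{\otimes3}G(F^{\otimes11})^\top\qquad\text{and}\qquad F^{\otimes3}B(F^{\otimes11})^\top.
\end{equation}
Their column spaces are $F^{\otimes3}V$ and $F^{\otimes3}U$. They determine $\cL$ and hence $\cA$. The common eigenvectors of $\cA$ are the multiples of the columns of $F$. Since the columns of $M=ZF$ sum to one, (a) follows.

For (b), take $Q$ from \eqref{eq:Q}. The competitor's matrix $B'=Q^{\otimes3}B(Q^{\otimes11})^\top$ has zero rows at all triples $(k,k,k)$, whatever its prior. So each row $w$ of $Q$ satisfies $B^\top w^{\otimes3}=0$, that is, $w^{\otimes3}\perp U$. By hypothesis $(a,a,b)\in\cE$ for all $a\ne b$. Thus the entries of $w$ satisfy $w_a^2w_b=0$, and $Q$ is a permutation matrix. \hfill\textbf{Q.E.D.}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

We use the following consequence of the Weyl and Wedin bounds \citep{stewart1990}. Suppose that $X$ has rank $r$, its nonzero singular values are at least $s$, and $\|\widehat X-X\|\le\eta\le s/4$. Then $\widehat X$ has exactly $r$ singular values above $s/2$. The projector onto its leading $r$ left (or right) singular vectors is within $2\eta/s$ of that of $X$.

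\begin{lemma}\label{lem:robust}
Let $F\in\R^{m\times K}$ have columns $f_k$ of norm at most one, with $\sigma_K(F)\ge\sigma$. Let $\mu$ be $(\gamma,\rho)$-regular, and put $\kappa=2K/(\sigma\gamma\rho\delta)$. Suppose $\|\widehat T-F^{\otimes14}H_{14}\|\le\eta\le\kappa^{-C}$. With probability at least $1-\delta$, the outputs of Algorithm~\ref{alg:main} are within $\kappa^C\eta$ of the vectors $f_k/\|f_k\|$, up to order and signs.
\end{lemma}

\begin{proof}
Call a quantity \emph{small} if it is at most $\kappa^{O(1)}\eta$. By taking $C$ large, we can make the finitely many small quantities below less than any fixed power of $1/\kappa$.

\emph{Line 1.} The mode-2 unfolding of $F^{\otimes14}H_{14}$ has the column space of $F$. By Proposition~\ref{prop:rank}, its $K$th singular value is at least $\sigma^{14}\tau/\sqrt K$. So $\|ZZ^\top F-F\|$ is small. The square matrix $F_0=Z^\top F$ has columns of norm at most one, and $\sigma_K(F_0)\ge\sigma/2$. The reduced tensor is within $\eta$ of $F_0^{\otimes14}H_{14}$.

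\emph{Lines 2--3.} The matrices $\widehat G$ and $\widehat B$ are within $2\eta$ of those in \eqref{eq:observed}, formed with $F_0$. The nonzero singular values of the latter are at least $(\sigma/2)^{14}\tau$. So the threshold selects the correct ranks, and both projector errors are small.

\emph{Line 4.} Since $\|A\otimes I\otimes I\|_F=K\|A\|_F$, the operator norm of $\widehat\cL-\cL$ is small. By Proposition~\ref{prop:algebra} for $F_0$, the difference between the projectors onto $\widehat\cA$ and $\cA$ is small.

\emph{Line 5.} Let $\Gamma$ be the Gaussian matrix, and let $A=F_0\Lambda F_0^{-1}$, with $\Lambda=\diag(\lambda)$, be its projection onto $\cA$. For $a\ne b$, the linear functional $\lambda_a-\lambda_b$ on $\cA$ equals one at $F_0e_ae_a^\top F_0^{-1}$. This matrix has Frobenius norm at most $2/\sigma$. Hence $\lambda_a-\lambda_b$ is Gaussian with standard deviation at least $\sigma/2$. A union bound and Markov's inequality show that, with probability at least $1-\delta$,
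\[
\min_{a\ne b}|\lambda_a-\lambda_b|\ge\zeta:=\frac{\sigma\delta}{2K^2},\qquad\|\Gamma\|_F\le K\sqrt{2/\delta}.
\]
On this event $\xi=\|F_0^{-1}\widehat AF_0-\Lambda\|$ is small, and in particular less than $\zeta/2$.

\emph{Line 6.} By the Bauer--Fike theorem and continuity of eigenvalues, each closed disc of radius $\xi$ about a point $\lambda_a$ contains exactly one eigenvalue $\widehat\lambda_a$ of $\widehat A$. It is real, because $\widehat A$ is real. A corresponding unit eigenvector $x$ of $F_0^{-1}\widehat AF_0$ satisfies $\|(\Lambda-\widehat\lambda_aI)x\|\le\xi$. Its part orthogonal to $e_a$ thus has norm at most $2\xi/\zeta$. The output is $\pm ZF_0x/\|F_0x\|$. Since $\|F_0\|\le\sqrt K$ and $\|F_0x\|\ge\sigma/2$, its distance to $\pm f_a/\|f_a\|$ is small.
\end{proof}

The empirical tensor is an average of $n$ independent unit tensors with mean $\Omega_{14}$. Its mean squared error is at most $1/n$, so we may take $\eta=(n\delta)^{-1/2}$ with probability at least $1-\delta$. Apply Lemma~\ref{lem:robust} with $F=M$. The outputs have $\ell_1$ error at most $\sqrt N\kappa^C\eta$. If $u=\lambda m_k$ with $|\lambda|\ge1$ and $\|\widehat u-u\|_1\le1/2$, then
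\begin{equation}\label{eq:normalize}
\Big\|\frac{\widehat u}{\ones^\top\widehat u}-m_k\Big\|_1\le\frac{2\|\widehat u-u\|_1}{|\ones^\top\widehat u|}\le4\|\widehat u-u\|_1.
\end{equation}
Replacing $\delta$ by $\delta/2$ gives the stated guarantee. All arrays have size polynomial in $N$. \hfill\textbf{Q.E.D.}

\section{Proof of Theorem~\ref{thm:vocab}}\label{app:vocab}

Split the documents into three batches of size $n$, and analyze each conditionally on the earlier ones. Put $\bar\Theta=\E\Theta$ and $\kappa=2K/(\alpha\beta\gamma\rho\delta)$. Let $\nu=M\bar\Theta\ones$ be the law of one word. Every row of $\bar\Theta$ is nonnegative with norm at least $\beta$, so its sum is at least $\beta$. Hence $M_{yk}\le\nu_y/\beta$.

\paragraph{Word frequencies.}
Let $\widehat\nu$ be the empirical law of $Y_1$ in the first batch, and put $q_y=\widehat\nu_y+1/N$. If $n\ge8N\log(N/\delta)$, a Chernoff bound for the words with $\nu_y\ge1/N$ shows that $q_y\ge\nu_y/2$ for all $y$, with probability at least $1-\delta$. Put $\widetilde M=\diag(q)^{-1/2}M$. Since $\sum_yq_y=2$, the Cauchy--Schwarz inequality gives $\|Mx\|_1\le\sqrt2\|\widetilde Mx\|$. So $\sigma_K(\widetilde M)\ge\alpha/\sqrt2$.

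\paragraph{The subspace.}
In the second batch, average the matrices $W=e_{Y_1}e_{Y_2}^\top/\sqrt{q_{Y_1}q_{Y_2}}$. Their mean $\widetilde M\bar\Theta\widetilde M^\top$ has rank $K$ and $K$th singular value at least $\alpha^2\beta/2$. We have $\|W\|\le N$. The matrices $\E WW^\top$ and $\E W^\top W$ are diagonal, with entries at most $N\nu_y/q_y\le2N$. By the matrix Bernstein inequality \citep{tropp2015}, the average has spectral error $O(\sqrt{N\log(2N/\delta)/n})$ with probability at least $1-\delta$. For the stated sample size, its $K$ leading left singular vectors form a matrix $Z_1$ with $\sigma_K(Z_1^\top\widetilde M)\ge\alpha/2$.

\paragraph{The topics.}
Define features $\phi(y)=\sqrt{\beta/(2Kq_y)}\,Z_1^\top e_y\in\R^K$. Since $M_{yk}\le2q_y/\beta$,
\[
\E\big[\|\phi(Y_t)\|^2\mid X_t=k\big]\le\frac1K\sum_y\|Z_1^\top e_y\|^2=1.
\]
Their conditional means are the columns $f_k$ of $F=\sqrt{\beta/(2K)}\,Z_1^\top\widetilde M$. So $\|f_k\|\le1$ and $\sigma_K(F)\ge\alpha\sqrt{\beta/(8K)}$.

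In the third batch, average $\phi(Y_1)\otimes\dots\otimes\phi(Y_{14})$. The mean is $F^{\otimes14}H_{14}$. The words are independent given the topics, so the mean squared error is at most $1/n$. Lemma~\ref{lem:robust} gives vectors $\widehat f_k$ within $\kappa^C/\sqrt n$ of $\pm f_k/\|f_k\|$, with probability at least $1-2\delta$.

From the same batch, estimate
\[
J=\E[e_{Y_1}\phi(Y_2)^\top]=M\bar\Theta F^\top,\qquad J_0=\E[\phi(Y_1)\phi(Y_2)^\top]=F\bar\Theta F^\top.
\]
Both estimates have mean squared Frobenius error at most $1/n$. With probability at least $1-2\delta$, we therefore have $\|\widehat J_0-J_0\|\le(n\delta)^{-1/2}$, and the entrywise $\ell_1$ error of $\widehat J$ is at most $\sqrt{NK/(n\delta)}$. The entrywise $\ell_1$ norm of $J$ is at most $\sqrt K$, and $\sigma_K(J_0)\ge\beta\sigma_K(F)^2$. Since $JJ_0^{-1}f_k=m_k$, the vector $\widehat J\widehat J_0^{-1}\widehat f_k$ is within $\kappa^C\sqrt{N/n}$ of $\pm m_k/\|f_k\|$ in $\ell_1$. Apply \eqref{eq:normalize}, and replace $\delta$ by $\delta/6$. \hfill\textbf{Q.E.D.}

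\section{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

\paragraph{Upper bound.}
Read eighteen words from each document, starting with the first. After the 3rd, 6th, 9th, 12th and 15th words read, advance by an independent uniform number of positions in $\{1,\dots,D\}$. Otherwise advance by one. This uses at most $5D+13$ positions. Let $H$ be the law of the eighteen topics. Its path weights have $R$ in place of $P$ at those five steps. For $z\in[K]^9$, replace \eqref{eq:GB} by
\begin{align*}
G_{(i,j,k),(a,b,c,b',c',d,z)}&=H(a,i,b,c,j,b',c',k,d,z),\\
B_{(i,j,k),(a,b,c,b',c',d,z)}&=H(a,i,b,c,j,b',c',k,d,z)-H(a,i,b',c',j,b,c,k,d,z).
\end{align*}
The columns again lie in $V$ and $U$. For $s\in U$ and $\omega=(a,b,c,b',c',d)$, put
\[
t_\omega=\sum_{i,j,k}s_{ijk}\big(e_{(a,i,b,c,j,b',c',k,d)}-e_{(a,i,b',c',j,b,c,k,d)}\big).
\]
Define $t_\omega[P]$ with $R$ at the third and sixth steps. Exactly as in \eqref{eq:upper},
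\[
\E\sum_\omega\pi_aR_{da}\,t_\omega[P]^2\le2K^3\|s\|\,\|B^\top s\|.
\]
For a regular document, with all indices in $S$,
\[
t_\omega[P]=R_{bc}R_{b'c'}\sum_{i,k,p,q,p',q'}P_{ai}P_{kd}P_{pb}P_{cq}P_{p'b'}P_{c'q'}\,r_{ikpqp'q'},
\]
where $r=\sum_{i,j,k}s_{ijk}\,e_i\otimes e_k\otimes(e_{(i,j,j,k)}-e_{(j,k,i,j)})$. The equality $(i,j,j,k)=(j',k,i,j')$ forces $i=j=k$. So for every other triple, $s_{ijk}$ is the entry of $r$ at $(i,k,i,j,j,k)$. Therefore
\[
\sum_\omega\pi_aR_{da}\,t_\omega[P]^2\ge\gamma^2\cdot\gamma^4\cdot\gamma^{12}\sum_{i,j,k\in S}s_{ijk}^2.
\]
For $G$, omit the second terms. The argument for the mode-2 unfolding is unchanged. Thus Proposition~\ref{prop:rank} holds with $\tau=\rho\gamma^{18}/(2K^3)$. The proofs in Appendices~\ref{app:id}--\ref{app:vocab} now apply, with the tensor orders 14 and 11 replaced by 18 and 15.

\paragraph{Lower bound.}
Take the topics $(\ell,x)\in\mathbf Z_D\times\{\pm1\}$. Each document draws independent uniform values $\theta_\ell\in\{\pm\frac12\}$, and moves from $(\ell,x)$ to $(\ell+1,x')$ with probability $(1+\theta_\ell xx')/2$. The stationary law is uniform, $\sigma_{\min}(P)=1/2$, and all entries of $R$ are at least $1/(4D)$. So the prior is $(\frac1{4D},1)$-regular at range $D$.

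A path of $D+1$ topics uses each $\theta_\ell$ once. After averaging over the prior, its signs are therefore independent and uniform, given the starting value of $\ell$. Hence $\Omega_{D+1}$ depends on $M$ only through the sums $m_{\ell,1}+m_{\ell,-1}$. Replacing each $m_{\ell,x}$ by $(3m_{\ell,x}+m_{\ell,-x})/4$ preserves these sums and the rank, and changes the topics. \hfill\textbf{Q.E.D.}

\end{document}
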